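# The Value of Labeled and Unlabeled Examples near a Gaussian Mixture: Sharp Rates, and Why Outliers Are Different

Claude

*Autonomous unpublished manuscript*

## Abstract

When data follow an identifiable mixture model, unlabeled examples reveal the components and a few labels complete the classifier. Sinha and Belkin asked how much of this survives when the model is wrong by an amount $\epsilon$. For two unit-covariance Gaussians they gave upper bounds, and argued that unlabeled examples stop helping after polynomially many.

We study the worst case over mixtures of a fixed number $k\ge2$ of Gaussians in $\mathbb R^d$, with arbitrary weights, means, covariances and label probabilities. For imperfection $\epsilon$ in total variation, we determine the minimax excess error up to logarithmic factors, in every dimension and for all numbers of labeled and unlabeled examples. With unlimited unlabeled data, the number of labels needed for excess error $\alpha$ is about $\alpha^{-2}$, then $d\alpha^{-2}$, then $d^2\alpha^{-2}$, and finally infinite. Up to constants and a logarithm, the transitions occur at $\alpha=\epsilon^{1/(2k)}$, $\sqrt\epsilon$ and $\epsilon$.

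If the imperfection consists only of outliers, the quadratic step can be avoided. For $\epsilon\log^2(1/\epsilon)\ll\alpha\ll\sqrt\epsilon$ and large $d$, a number $d\cdot\mathrm{poly}(1/\alpha)$ of labels suffices. The price is about $d^2e^{\Theta(\epsilon/\alpha^2)}$ unlabeled examples, and this exponential is necessary. All results concern sample sizes, not running time.

## 1 Introduction

Unlabeled data can help a classifier only through an assumption that ties the labels to the marginal distribution. In nonparametric theory this is usually a cluster assumption [16], or the assumption that the class densities can be estimated up to a permutation [7].

The parametric theory begins with Castelli and Cover [5] and Ratsaby and Venkatesh [15]. There the unlabeled examples identify a mixture, and labels name its components with exponentially small error probability. Ţifrea et al. [19] found sharp rates for two symmetric Gaussians with identity covariance. All of these results assume that the model is exact.

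Sinha and Belkin [18] dropped this assumption. They proposed a map of regions in which the two kinds of examples have different values, depending on the size of the imperfection. Their analysis follows a particular strategy, for two fixed Gaussians, and gives no lower bounds.

Later work on general Gaussian mixtures has concentrated on unlabeled data. Bakshi et al. [2], and under extra assumptions Liu and Moitra [12], recover the components of an $\epsilon$-corrupted mixture in polynomial time, to an accuracy $\epsilon^{c_k}$ with a small exponent $c_k$. Bui [4] obtained the sharp estimation rate $(d/n)^{1/(4k)}$ for an exact model with bounded means and one shared, well-conditioned covariance. These results do not say how many labels are needed once unlabeled data fail to identify the components.

We answer that question by counting the decompositions of the marginal that remain possible. The count depends on the kind of imperfection as well as its size. Total variation neighborhoods and outlier models typically give the same estimation rates [6]. Here their label requirements differ by a factor of order $d$.

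Section 2 states the results and Section 3 describes the resulting regions. The proofs are in the appendices.

## 2 Relative Value of the Two Kinds of Examples

We study the excess error $P_{error}-P_{Bayes}$ of a classifier built from $l\geq 2$ labeled and $u$ unlabeled independent examples. The case $u=\infty$ means that the marginal is known. We first recall two earlier results. Only the second is used in our proofs.

**Theorem 2.1 (Sinha and Belkin [18], informal).** *Let two equiprobable class densities be within $\epsilon$, in a Sobolev norm, of two fixed unit-covariance Gaussians. With about $d^3/\epsilon^3$ unlabeled examples, the excess error decreases exponentially in $l$ until it reaches $O(\epsilon)$. More unlabeled examples do not improve this guarantee.*

**Theorem 2.2 (Ashtiani et al. [1]).** *From $n$ samples of any density $p$ on $\mathbb R^d$ one can find $\tilde p$ such that, with probability $1-\delta$,*
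$$\|\tilde p-p\|_1\le 12\inf_P\|P-p\|_1+\mathrm{polylog}(kdn/\delta)\,d\sqrt{k/n}.$$
*The infimum is over mixtures of $k$ Gaussians.*

We now fix the model. Throughout, $k\ge2$ is fixed, and $C,c$ denote positive constants that depend only on $k$ and may change from line to line. A *mixture* is a density $\sum_{j\le k}w_jG_j$, where the $G_j$ are nondegenerate Gaussians. A *model distribution* on $\mathbb R^d\times\{-1,1\}$ is
$$q(x,y)=\sum_{j\le k}w_jG_j(x)\pi_j(y),$$
where each component has its own label distribution $\pi_j$, as in [14]. We assume no separation, minimum weight or bound on the parameters. Components with deterministic labels are a special case, and for even $k$ our lower bounds use only such components.

For $0\le\epsilon\le1/2$, the true density $p$ may depart from the model in two ways.

- **Two-sided imperfection:** $p$ is within total variation distance $\epsilon$ of some $q$.
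- **One-sided imperfection (outliers):** $p=(1-\epsilon)q+\epsilon n$, where $n$ is an arbitrary joint density.

Let $R_{tv}$ and $R_{out}$ be the minimax expected excess errors over these two classes. Clearly $R_{out}\le R_{tv}$.

### 2.1 Two-Sided Imperfection: Perturbation in Total Variation

Let $\|P-P'\|_H$ be the supremum of $|P(A)-P'(A)|$ over intersections $A$ of at most three halfspaces. Fix a mixture $P$ and numbers $\eta_1,\eta_2,W\in(0,1]$. Let $\mathcal G_W$ be the set of Gaussians that have weight at least $W$ in some mixture $P'$ with
$$\|P-P'\|_H\le\eta_1,\qquad \|P-P'\|_1\le\eta_2. \tag{1}$$
Put
$$\omega(\eta)=\sqrt\eta\,\log(e^2/\eta),\qquad \gamma_1=(\eta_1/W)^{1/(2k)},\qquad \gamma_2=\omega(\eta_2)/\sqrt W .$$

**Theorem 2.3.** *Suppose $\gamma_1,\gamma_2\le c$ and $\gamma\le 1$. Then $\mathcal G_W$ can be partitioned into cells of $L^1$-diameter at most $C\gamma$, whose number is at most*

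*(a) $(2/(W\gamma))^{C}$, if $\gamma\ge\gamma_1+\gamma_2$;*

*(b) $(2/(W\gamma))^{Cd}$, if $\gamma\ge\gamma_2$.*

The count in (a) does not depend on $d$. It cannot be obtained by identifying the components: already for $k=2$, mixtures at distance $\eta$ can have components $\eta^{1/6}$ apart [9], while (a) works at scale $\eta^{1/4}$.

**Strategy 1:**

1. For each of a few guesses of $\epsilon$, fit a mixture $P$ to the unlabeled examples.
2. Turn the two partitions of Theorem 2.3 into two lists of classifiers.
3. Use the labels to choose among these classifiers and one purely supervised classifier.

**Theorem 2.4.** *For all $d,l,u,\epsilon$, let $r$ be the smaller of $1$ and*
$$\epsilon+\frac1{\sqrt l}+\min\left\{\sqrt{\frac dl},\ \Big(\epsilon+\sqrt{\frac du}\Big)^{\frac1{2k}}\right\}+\min\left\{\frac d{\sqrt l},\ \Big(\epsilon+\frac d{\sqrt u}\Big)^{\frac12}\right\}.$$
*Then $cr\le R_{tv}\le C\log^C(2dl)\,r$. Strategy 1 attains the upper bound without knowing $\epsilon$. For $u=\infty$, moreover,*
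$$R_{tv}\le C\min\left\{\epsilon^{1/(2k)}+\sqrt{\frac{\log l}{l}},\ \ \omega(\epsilon)+\sqrt{\frac{d\log l}{l}}\right\}. \tag{2}$$

This gives a form of the saturation in Theorem 2.1 that holds for every learning rule.

**Corollary 2.5.** *Unlabeled examples beyond $u^*=d^2/\epsilon^2$ reduce $R_{tv}$ by at most a factor $C\log^C(2dl)$.*

### 2.2 One-Sided Imperfection: Outliers

Outliers add mass but remove at most a fraction $\epsilon$ of it from any set. A candidate mixture can therefore be rejected if it overpredicts a rare event by a slightly larger fraction. Tail constraints of this kind have been used for robust confidence intervals [13]. They cannot identify the true decomposition, because the outliers may imitate any one rival. We show that the outliers cannot imitate many rivals at once.

**Strategy 2:**

1. Fit a mixture $P$ to half of the unlabeled examples.
2. Use the other half to reject mixtures near $P$ that overpredict some test set.
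3. Cover the remaining mixtures by a list, and use the labels to choose from it.

**Theorem 2.6.** *For all $d,l,u,\epsilon$,*
$$R_{out}\ge c\big(\epsilon+l^{-1/2}+\min\{\sqrt{d/l},\,\epsilon^{1/(2k)}\}\big). \tag{3}$$
*Now let $\epsilon>0$, $C\epsilon\log^2(e/\epsilon)\le\alpha\le c\sqrt\epsilon$ and $d\ge\epsilon/\alpha^2$.*

*(a) If $u\ge d^2\log^C(2d)\,\alpha^{-C}e^{C\epsilon/\alpha^2}$ and $l\ge d\alpha^{-C}$, then $R_{out}\le\alpha$. This is attained by Strategy 2, given $\epsilon$ and $\alpha$.*

*(b) If $u\le d^2\alpha^{-4}e^{c\epsilon/\alpha^2}$ and $l\le cd^2/\alpha^2$, then $R_{out}>\alpha$.*

## 3 Discussion of the Different Regions

Table 1 shows the number of labels needed for a small excess error $\alpha$, when $u=\infty$ and $d$ is large.

| Region | Target error | Two-sided | Outliers |
|---|---|---|---|
| I | $\alpha\gg\epsilon^{1/(2k)}$ | $1/\alpha^2$ | $1/\alpha^2$ |
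| II | $\sqrt\epsilon\ll\alpha\ll\epsilon^{1/(2k)}$ | $d/\alpha^2$ | $d/\alpha^2$ |
| III | $\epsilon\ll\alpha\ll\sqrt\epsilon$ | $d^2/\alpha^2$ | between $d/\alpha^2$ and $d/\alpha^{C}$ |
| IV | $\alpha\ll\epsilon$ | $\infty$ | $\infty$ |

Table 1: **The four regions.** Logarithmic factors are omitted from the entries and the boundaries.

### 3.1 Behavior in Region I

By (2), the number of labels does not depend on $d$. The marginal supplies $\epsilon^{-C}$ classifiers, one of which has excess error $O(\epsilon^{1/(2k)})$. By Hoeffding's inequality, the labels select such a classifier except with probability $\epsilon^{-C}\exp(-cl\epsilon^{1/k})$. This is the form that the exponential value of labels takes without separation.

### 3.2 Behavior in Region II

The means can now spread along an unknown direction while the variances shrink to hide them. Finding that direction takes order $d$ labels. Unlabeled data still save a factor $d$, and the lower boundary of this region has an exponent independent of $k$.

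### 3.3 Behavior in Region III

Under two-sided imperfection a whole covariance matrix can be hidden, and unlabeled data save at most logarithmic factors. Under outliers the same holds until $u/d^2$ is exponential in $\epsilon/\alpha^2$. The dependence on $d$ then drops from quadratic to linear. Corollary 2.5 therefore has no analogue for outliers. We have not determined the best power of $\alpha$ in Theorem 2.6(a).

### 3.4 Behavior in Region IV

Here the perturbation itself has to be learned. This requires a further assumption, such as the smoothness used in [18].

## Appendix A: Tools

We write $\phi$ for the standard normal density and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms. Let $\mathrm{tail}_r(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $r$. It satisfies $\mathrm{tail}_{r+r'}(A+A')\le\mathrm{tail}_r(A)+\mathrm{tail}_{r'}(A')$. To a covariance $\Sigma$ we attach $T=I-(I+\Sigma)^{-1}$, so that $0\prec T\prec I$. We use four standard facts.

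**(G1)** The product of $N(\mu,\Sigma)$ with $\phi(a-x)$ is a multiple of $N(Ta+(I-T)\mu,\,T)$. Also $T-T'=(I+\Sigma)^{-1}(\Sigma-\Sigma')(I+\Sigma')^{-1}$, so $\Sigma\mapsto T$ contracts both norms. If $I/M\preceq\Sigma,\Sigma'\preceq MI$ with $M\ge2$, Pinsker's inequality gives $\|G-G'\|_1\le M^C(|\mu-\mu'|+\|T-T'\|_F)$.

**(G2)** Call $\int\min(G,G')$ the *overlap* of $G$ and $G'$. If $N(\mu,\Sigma)$ has overlap at least $\beta$ with $\phi$, then $|\mu|$, $\|\Sigma-I\|_F$ and $\|\Sigma^{-1}\|$ are at most $(2/\beta)^C$. Indeed, the overlap is at most the Hellinger affinity, which equals $e^{-\mu^\top(I+\Sigma)^{-1}\mu/4}\prod_i(1+(\lambda_i-1)^2/(4\lambda_i))^{-1/4}$ for the eigenvalues $\lambda_i$ of $\Sigma$.

**(G3)** A polynomial of degree at most two in a Gaussian vector deviates from its mean by more than $s$ standard deviations with probability at most $Ce^{-cs}$.

**(V)** For $\theta\le1$, a symmetric convex set $K\subset\mathbb R^n$, bounded or not, splits into $(C/\theta)^n$ pieces such that differences within each piece lie in $\theta K$.

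Call a subspace *scalar* for a symmetric matrix $A$ if $x^\top Ax/|x|^2$ is constant on it. The next lemma is due to Knill, Laflamme and Viola [11].

**Lemma A.1.** *Given $n$ symmetric matrices, every subspace of dimension at least $m(n+1)^2$ contains an $m$-dimensional subspace that is scalar for all of them.*

*Proof.* Choose successively $(m-1)(n+1)+1$ orthonormal vectors $e_s$ in the subspace, with $e_s^\top A_je_{s'}=0$ for all $j$ and $s\ne s'$. Tverberg's theorem [20] says that this many points of $\mathbb R^n$ split into $m$ groups whose convex hulls share a point. Apply it to the points $(e_s^\top A_je_s)_j$, and let $\lambda_s$ be the convex coefficients. The vectors $\sum_s\sqrt{\lambda_s}e_s$, one for each group, span the required subspace. ∎

The following estimate is familiar from greedy approximation [3].

**Lemma A.2.** *Let $Y_1\supseteq\dots\supseteq Y_n$ be compact subsets of a Euclidean space. Let $y_s\in Y_s$ have the largest distance $\delta_s$ from $\mathrm{span}(y_1,\dots,y_{s-1})$. For a vector $z$ put $\beta=\max_s|z\cdot y_s|$.*

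*(i) If $z$ is a unit vector in $\mathrm{span}(y_1,\dots,y_n)$, then $\delta_n\le2^n\beta$.*

*(ii) If the space has dimension $n$, then $|z\cdot y|\le2^n\beta$ for all $y\in Y_n$.*

*Proof.* Let $e_s$ be the Gram–Schmidt vectors, with $e_s=0$ if $\delta_s=0$, and put $\zeta_s=\delta_s|z\cdot e_s|$. Every $y\in Y_b$ has $|y\cdot e_b|\le\delta_b$. Expanding $z\cdot y_s$ gives $\zeta_s\le\beta+\sum_{b<s}\zeta_b$, so $\sum_s\zeta_s\le2^n\beta$. Claim (i) follows because the $\delta_s$ are nonincreasing. In (ii), $Y_n$ lies in the span of the $e_s$, so $|z\cdot y|\le\sum_s\zeta_s$. ∎

The exponent $2k$ comes from the next lemma. Zhang and Zhang [22] established this cancellation order by counting sign changes. We need a quantitative version with no lower bound on the weights and no bound on the means. Its proof also uses differential operators like those in [12]. Write $\|F\|_R=\sup\{|F(t)|:t\in\mathbb C,\,|t|\le R\}$.

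**Lemma A.3.** *Let $F(t)=\sum_{j\le k}b_je^{q_j(t)}-b_0$, where $q_j(t)=m_jt+\tau_jt^2/2$. Suppose all coefficients are real, $b_j\ge0$ for $j\geq1$, and $|\tau_j|\le1$. Then $b_j\min(|m_j|,1)^{2k}\le C\|F\|_{k+1}$ for all $j\ge1$.*

*Proof.* Put $\rho_j=\max(|m_j|,|\tau_j|^{1/2})$ and $\rho=\max_j\rho_j$, and absorb terms with $\rho_j=0$ into $b_0$. We first show that
$$b_j\le C\|F\|_{1/\rho}\quad\text{if }\rho_j\ge\rho/3, \tag{4}$$
$$\|F\|_{R'}\le C(R'/R)^{2k}\|F\|_R\quad\text{if }R\le R'\le1/\rho. \tag{5}$$

*Proof of (4).* Rescale $t$ so that $\rho=1$. One of $k+1$ equal open subintervals of $(0,1/3)$ contains no $\rho_i$. Call the terms above it outer. Let the other exponents be $q_0=0,q_1,\dots,q_m$. The operator
$$L=(\partial-q_m')^{2^m}\cdots(\partial-q_1')^2\,\partial$$
annihilates $e^{q_0},\dots,e^{q_m}$, since each first-order factor raises the degree of a polynomial coefficient by at most one. It maps each outer $e^{q}$ to a nonzero polynomial times $e^q$, and such functions with distinct $q$ are linearly independent. So $L$ annihilates no convex combination of the outer exponentials. The parameters range over a compact set, and hence $\|LF\|_{1/2}\ge c\sum_{\rm outer}b_i$. Cauchy's estimates give (4).

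*Proof of (5).* Rescale so that $R'=1$. By Cauchy's estimates it suffices to prove $\|F\|_1\le C\max_{i\le2k}|F^{(i)}(0)|$.

Let $H$ be a sum of boundedly many terms $p_je^{q_j}$, where the polynomials $p_j$ have bounded degree and the $q_j$ have bounded coefficients. There are $N$ and $C$, depending only on these bounds, such that
$$|H(t)|\le Ce^{C|t|^2}\max_{i\le N}|H^{(i)}(0)|. \tag{6}$$
This follows by induction on the number of terms. Divide by the last exponential and differentiate until its term disappears. Apply the induction hypothesis, and recover $H$ by Taylor's formula.

If the desired bound fails, there are functions $F_s$ of the given form with $\max_{i\le N}|F_s^{(i)}(0)|=1$ and $F_s^{(i)}(0)\to0$ for $i\le2k$. By (6), a subsequence converges locally uniformly to an entire function $F_\infty\neq0$ with $|F_\infty(t)|\le Ce^{C|t|^2}$. For a large constant $K$, the function $F_s(i\xi)e^{-K\xi^2/2}$ is the Fourier transform of
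$$f_s=\sum_jb_jN(m_j,K+\tau_j)-b_0N(0,K).$$
A nonzero combination of $k+1$ univariate Gaussians with distinct variances has at most $2k$ zeros [10, Proposition 7]. By perturbing the variances, $f_s$ has at most $2k$ sign changes. By dominated convergence, $f_s$ tends uniformly to a nonzero Schwartz function $f$. This function has at most $2k$ sign changes, and its moments of orders $0,\dots,2k$ vanish. But some nonzero polynomial of degree at most $2k$ has a nonnegative product with $f$, which is a contradiction.

*Conclusion.* Suppose the largest $|m_j|$ exceeds $2k$, and let $2\le R\le k+1$. For real $|t_0|\le R-1$, apply (4) to $F(t_0+\cdot)$, in which each $m_i$ has moved by at most $k$. This gives $b_je^{q_j(t_0)}\le C\|F\|_R$. Since $|\tau_j|\le 1$, it follows that $\|b_je^{q_j}\|_{R-1}\le C\|F\|_R$. So the lemma holds for this term, and we may delete it at the cost of a constant factor and one unit of radius.

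After these deletions, order the remaining terms so that $2k\ge\rho_1\ge\rho_2\ge\cdots$. Let $F_j$ consist of the terms from $j$ on, together with $-b_0$. By (5), $\|F_1\|_{1/\rho_1}\le C\rho_1^{-2k}\|F\|_{k+1}$. By (4), $b_j\le C\|F_j\|_{1/\rho_j}$, so $\|F_{j+1}\|_{1/\rho_j}\le C\|F_j\|_{1/\rho_j}$. Then (5) gives $\|F_{j+1}\|_{1/\rho_{j+1}}\le C(\rho_j/\rho_{j+1})^{2k}\|F_j\|_{1/\rho_j}$. Hence $b_j\le C\rho_j^{-2k}\|F\|_{k+1}$ for all $j$. ∎

## Appendix B: Proof of Theorem 2.3

Both distances in (1) are invariant under affine changes of coordinates. Let the components of $P$ be $N(\mu_i,\Sigma_i)$.

### B.1 Covering in operator norm

**Lemma B.1.** *Let $\gamma_1\le\gamma\le1$. The members of $\mathcal G_W$ with $|\mu|\le1$ and $\Sigma\preceq I$ split into $(2/\gamma)^C$ cells, within each of which $|\mu-\mu'|+\|\Sigma-\Sigma'\|\le C\gamma$.*

*Proof.* **Step 1: directions in which every member is small.** Fix $|v|\le1$ and a subspace $E$ of sufficiently large constant dimension. By Lemma A.1, $E$ contains a subspace $E'$ of dimension $3k+2$ that is scalar for all $\Sigma_i$ and orthogonal to all $\mu_i$ and $\Sigma_iv$. Fix a unit vector $z\in E'$. We claim that every member satisfies
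$$|z\cdot\mu|+|z^\top\Sigma v|\le C\gamma_1. \tag{7}$$

Let the member belong to $P'$, whose components are $N(\mu_j',\Sigma_j')$. Choose a unit vector $e\in E'$ orthogonal to $z$ and to all $\mu'_j$, $\Sigma'_jz$ and $\Sigma'_jv$. Put $(y_0,y_1,y_2)=(v\cdot x,z\cdot x,e\cdot x)$. For $\theta\in\{0,1\}$ let
$$F(t)=\int\Phi_t\,d(P'-P),\qquad \Phi_t=\exp\Big(t(y_1+iy_2)-\tfrac12\big[(y_0-\theta)^2+y_1^2+y_2^2\big]\Big).$$
Since $\Phi_t(y)=-\int\partial_0\partial_1\partial_2\Phi_t(s)\,1\{y\le s\}\,ds$, we have $\|F\|_{k+1}\le C\eta_1$.

Under a component of $P$, the pair $(y_1,y_2)$ is rotation invariant and independent of $y_0$. Its contribution to $F$ is therefore constant in $t$. Under a component of $P'$, the variable $y_2$ is centered and independent of $(y_0,y_1)$. Its contribution is $b\,e^{mt+\tau t^2/2}$, where $b\geq0$ and
$$m=\frac1{1+s_1}\Big(z\cdot\mu'_j+z^\top\Sigma'_jv\,\frac{\theta-v\cdot\mu'_j}{1+v^\top\Sigma'_jv}\Big),\qquad \tau=\frac{s_1}{1+s_1}-\frac{s_2}{1+s_2}.$$
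Here $s_1\le z^\top\Sigma_j'z$ and $s_2$ are the variances of $y_1$ and $y_2$ after weighting by $e^{-(y_0-\theta)^2/2}$. They do not depend on $\theta$. For our member, $b\ge cW$, $s_1\le1$ and $|m|\le3$. Lemma A.3 gives $|m|\le C\gamma_1$ for both values of $\theta$, which proves (7).

Let $K$ be the closed symmetric convex hull of the matrices $\left(\begin{smallmatrix}\Sigma&\mu\\ \mu^\top&0\end{smallmatrix}\right)$ of the members. Its elements have norm at most $2$. By (7), there are a constant $n$ and a number $\beta=C\gamma_1$ with the following property.

> $(*)$ For every $v\in\mathbb R^{d+1}$ with $|v|\le1$, every $n$-dimensional subspace contains a unit vector $z$ such that $|z^\top Mv|\le\beta$ for all $M\in K$.

**Step 2: boundedly many linear functionals determine a member.** Apply Lemma A.2(i) with every $Y_s=Kv$. By $(*)$, the set $Kv$ lies within $2^n\beta$ of a subspace $V(v)$ of dimension less than $n$.

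For $a=1,\dots,n$ define successively
$$K_a=\{M\in K:\ Mv_b\perp V(v_b)\text{ for all }b<a\},$$
an element $M_a\in K_a$ of largest norm $\delta_a$, and a unit vector $v_a$ with $|v_a^\top M_av_a|=\delta_a$. Then $|M_av_b|\le2^n\beta$ for $b<a$.

We claim that $\delta_n\le C\beta$. Assume $\delta_n>0$, and put $\kappa=2^n\beta/\delta_n$, $v=\sum_a4^{-a}v_a$ and $y_a=M_av/\delta_a$. Then
$$|y_a|\le1,\qquad |v_b\cdot y_a|\le\kappa\ \ (b<a),\qquad |v_a\cdot y_a|\ge\tfrac23\,4^{-a}-\kappa.$$
If $\kappa$ is below a small constant, the nearly triangular matrix $(v_b\cdot y_a)$ has determinant at least $c$ in absolute value. The $y_a$ then span an $n$-dimensional space in which every unit vector $z$ has $\max_a|z\cdot y_a|\ge c$. By $(*)$, this forces $\kappa\ge c$. The claim follows.

**Step 3: covering.** Write $K_n=K\cap\ker\Lambda$, where $\Lambda$ is linear of rank at most $n^2$. By (V), split $K$ into $(C/\gamma)^{n^2}$ cells such that any $M,M'$ in one cell have $\Lambda(M-M')=\gamma\Lambda M''$ for some $M''\in K$. Then $M-M'-\gamma M''\in3K_n$, so $\|M-M'\|\le3\delta_n+2\gamma$. ∎

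### B.2 Covariances up to low rank

Recovery of covariances up to a low-rank error appears in [2]. The next lemma obtains bounded rank together with the square-root accuracy that we need. Let $\mathcal A$ be the linear span of the matrices $T_i$ of the components of $P$.

**Lemma B.2.** *There is a constant $r$ such that, if $\gamma_2\le c$, every member of $\mathcal G_W$ has $\mathrm{tail}_r(T-A)\le C\gamma_2$ for some $A\in\mathcal A$.*

*Proof.* Let the member $G_*$ have weight $w\ge W$ in $P'$. Write $\eta=\eta_2$ and $\phi_a=\phi(a-\cdot)$. Integrating over $a$ shows that some $a$ satisfies
$$\|(P-P')\phi_a\|_1+\eta\int P\phi_a\le2\eta\int G_*\phi_a .$$
Multiply $P$ and $P'$ by $\phi_a/(w\int G_*\phi_a)$. By (G1) we obtain positive combinations $Q,Q'$ of Gaussians with covariances $T_1,\dots,T_{2k}$. The member has weight one in $Q'$, the mass of $Q$ is at most $2/W$, and $\|Q-Q'\|_1\le2\eta/W$.

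For a plane $E$ that is scalar for all the $T_j$, let $t(E)\in\mathbb R^{2k}$ list the scalars. We choose such planes one at a time. The *available space* $U$ consists of the vectors orthogonal to the $2k$ means, and to $E$ and $T_jE$ for all $j$ and all chosen $E$. We make $d$ rounds of $2k$ choices. Within each round we choose as in Lemma A.2, from the sets $\{0\}\cup\{t(E):E\subset U\}$. Choosing $0$ means choosing no plane. During round $m$, the codimension of $U$ is at most $Cm$.

Let $R=\sum_jz_jT_j$ have singular values $\sigma_1\ge\sigma_2\ge\cdots$, extended by zeros. If $\sigma_{rm}>0$, then $|x^\top Rx|\ge\sigma_{rm}|x|^2$ on a subspace of dimension at least $rm/2$. For a large constant $r$, Lemma A.1 finds a scalar plane in this subspace that is still available at the last choice of round $m$. By Lemma A.2(ii), some plane chosen in round $m$ has $|z\cdot t(E)|\ge4^{-k}\sigma_{rm}$. Summing over the rounds gives, for all $z$ simultaneously,
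$$\sum_{E\text{ chosen}}(z\cdot t(E))^2\ge16^{-k}r^{-1}\,\mathrm{tail}_r(R)^2 .$$

Put $\rho=\inf_{A\in\mathcal A}\mathrm{tail}_r(T_*-A)$. By the last display, the vector $(t_*(E))_E$ is at distance at least $c\rho$ from the span of the vectors $(t_i(E))_E$ of the components of $Q$. So there are numbers $s_E$ with $\sum s_E^2\le1$, with $\sum s_Et_i(E)=0$ for these $i$, and with $\sum s_Et_*(E)=b:=\min(c\rho,1)$.

Let $(y_E,y_E')$ be orthonormal coordinates on $E$, and put $f=\sum s_Ey_E^2$ and $f'=\sum s_E(y'_E)^2$. Under each of the $2k$ Gaussians, $f$ and $f'$ are independent and identically distributed, with variance at most $2$. Their mean is $0$ under the components of $Q$ and $b$ under the member.

Let $\chi$ be truncation to $[-L,L]$, with $L=C\log(e^2/\eta)$. By (G3), truncation changes these means by at most $\eta$. Every component of $Q'$ contributes a square to $\int\chi(f)\chi(f')\,dQ'$. Hence
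$$(\mathbb E_*\chi(f))^2\le\int\chi(f)\chi(f')\,dQ'\le\frac{2\eta^2}{W}+\frac{2\eta L^2}{W}.$$
Thus $b\le C\gamma_2<1$, and so $\rho\le C\gamma_2$. ∎

### B.3 Completion of the proof

**Choosing coordinates.** Each $G\in\mathcal G_W$ has $\int\min(WG,P)\ge W-\eta_2\ge W/2$. It therefore has overlap at least $W/(2k)$ with some component of $P$. Sort the members by this component.

Say that affine coordinates have *quality* $\kappa$ for a cell if all its members satisfy $|\mu|\le1$ and $I/\kappa\preceq\Sigma\preceq I$. By (G2), each initial cell has coordinates of quality $(2/W)^C$.

Since $\gamma_1\le c$, Lemma B.1 splits a cell of quality $\kappa$ into $C$ parts in which $|\mu-\mu'|+\|\Sigma-\Sigma'\|\le1/8$. In each part, pick a member $N(\mu_0,\Sigma_0)$ and standardize $N(\mu_0,\Sigma_0+I/8)$. Since
$$\Sigma\preceq\Sigma_0+I/8\preceq\Sigma+I/4\preceq(1+\kappa/4)\Sigma,$$
the new coordinates have quality $1+\kappa/4$. After $C\log(2/W)$ rounds we have $(2/W)^C$ cells of quality $2$. Fix one of them and use its coordinates. By (G2), its covariances have Frobenius diameter at most $(2/W)^C$.

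**Removing the part in $\mathcal A$.** Give each member a matrix $A$ from Lemma B.2, and fix one such matrix $A_0$. All the differences $A-A_0$ lie in $\{B\in\mathcal A:\mathrm{tail}_{2r}(B)\le M\}$, where $M=(2/W)^C$. By Carathéodory's theorem, the convex hull of this set satisfies $\mathrm{tail}_{2r(k+1)}\le M$. Apply (V) to the hull with $\theta=\gamma/M$. We obtain $(CM/\gamma)^k$ subcells in which
$$\mathrm{tail}_{r'}(T-T')\le C\gamma,\qquad r'=2r(k+2).$$

For (a), refine once more by Lemma B.1, and use $\|T-T'\|_F\le\sqrt{r'}\|T-T'\|+\mathrm{tail}_{r'}(T-T')$.

For (b), fix one matrix $T'$ in each subcell. The means, and the best rank-$r'$ approximations of $T-T'$, have $\gamma$-nets of size $(C/\gamma)^{Cd}$. Refine by these nets.

In both cases (G1) bounds the $L^1$-diameter by $C\gamma$. ∎

## Appendix C: Upper Bounds

We use two standard facts. First, for any function $\tilde q$, the classifier $\arg\max_y\tilde q(x,y)$ has excess error at most $\|\tilde q-p\|_1$. Second, minimizing empirical error over $m$ classifiers with $l/2$ examples loses at most $C\sqrt{\log(2m)/l}$ in expectation.

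Suppose that a list of $m$ weighted Gaussians approximates every $w_jG_j$ of $q$ within $C\Delta$ in $L^1$. Take all $k$-tuples from the list, with label probabilities on a grid of mesh $\Delta$. The two facts give expected excess error at most
$$C\Big(\epsilon+\Delta+\sqrt{\log(2m/\Delta)/l}\Big). \tag{8}$$
Fitted mixtures are chosen from a countable dense family, which makes the rules below measurable. We write $p_X,q_X$ for the marginals.

### C.1 The upper bounds in Theorem 2.4

Discard unlabeled examples beyond $(dl)^{4k}$, and put $\Lambda=C\log^C(2dl)$. Intersections of three halfspaces have VC dimension $O(d)$. So, except with probability $1/l$, the empirical measure is within $C\sqrt{(d+\log l)/u}$ of $p_X$ in $\|\cdot\|_H$, and Theorem 2.2 gives $\|\tilde p-p_X\|_1\le24\epsilon+\Lambda d/\sqrt u$.

The guesses $\bar\epsilon$ are the powers of $1/2$ in $[l^{-k}/2,1]$. For each guess put
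$$\eta_1=C\big(\bar\epsilon+\sqrt{(d+\log l)/u}\big)\ \le\ \eta_2=C\big(\bar\epsilon+\Lambda d/\sqrt u\big).$$
Choose a mixture $P$ within $\eta_1/2$ of the empirical measure in $\|\cdot\|_H$, and within $\eta_2/2$ of $\tilde p$ in $L^1$. Skip the guess if there is no such mixture, or if $\eta_2>1$, in which case the bounds below involving $\eta_2$ are trivial. Some guess satisfies $\epsilon\le\bar\epsilon\le2\epsilon+l^{-k}$. For it, $q_X$ is feasible with room to spare, so $P$ exists and $P'=q_X$ satisfies (1).

Let $\Delta=\eta_1^{1/(2k)}+\omega(\eta_2)$ for the first list and $\Delta=\omega(\eta_2)$ for the second. For each multiple $W$ of $\Delta$ in $[C\Delta,1]$, apply the corresponding part of Theorem 2.3 with $\gamma=\Delta/W$. Its hypotheses hold; for the second list, note that $\eta_1\le\eta_2\le\Delta^2$. List $WG$ for one member $G$ of each cell, and list $0$ to account for light components.

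Each list approximates the weighted components of $q$ within $C\Delta$. Since $\Delta\ge cl^{-k/2}$, the two lists have sizes at most $l^C$ and $l^{Cd}$. Use half of the labels to choose a classifier from each list.

For the supervised classifier, use the same half. Apply Theorem 2.2, with $2k$ components, to $(X,Y+\sigma Z)\in\mathbb R^{d+1}$. Here $Z$ is standard normal and $\Pr(\sigma|Z|\ge1)\le1/l$. Taking the sign of the last coordinate gives an estimate of $p$ with expected error $C(\epsilon+\Lambda d/\sqrt l)$.

Finally, choose among these $O(\log l)$ classifiers with the other half of the labels. By (8), the expected excess error is at most
$$C\min\Big\{\eta_1^{1/(2k)}+\omega(\eta_2)+\sqrt{\tfrac{\log l}l},\ \ \omega(\eta_2)+\sqrt{\tfrac{d\log l}{l}},\ \ \epsilon+\tfrac{\Lambda d}{\sqrt l}\Big\}.$$
The cap on $u$ and the term $l^{-k}$ in the guess contribute $O(l^{-1/2})$, which proves (2). Also $\omega(\eta_2)\le C\sqrt{\eta_2}\log l$. If $d/\sqrt l\le(\epsilon+d/\sqrt u)^{1/2}$, the third bound gives the theorem. Otherwise the smaller of the first two does. ∎

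### C.2 Outliers cannot imitate many decompositions

**Proposition C.1.** *Let $\alpha^2\le\epsilon\le cW$ and $\alpha\le W\le1$. There is an integer $N\le e^{C\epsilon/\alpha^2}$, depending only on $\epsilon/\alpha^2$ and $k$, with the following property. Let $\mathcal G$ be a set of Gaussians of $L^1$-diameter at most $1$. Suppose each $G\in\mathcal G$ has weight at least $W$ in a positive combination $Q_G$ of at most $k$ Gaussians, of total mass at least $1-\epsilon$. Suppose also that*
$$\int\max(Q_{G_0},\dots,Q_{G_N})\le1+\epsilon\quad\text{for all }G_0,\dots,G_N\in\mathcal G. \tag{9}$$
*Then $\mathcal G$ splits into $\exp(d\alpha^{-C})$ cells of $L^1$-diameter at most $C\alpha/W$.*

*Proof.* Put $\rho=\alpha/W$ and $t^2=C_1\epsilon/\alpha^2$, where $C_1\ge9$ is a large constant. Let $\pi=\Pr(|Z|>t)$ for a standard normal $Z$, and let $N=\lceil1/\pi\rceil$.

Choose coordinates in which some member $G_0$ equals $\phi$. A bar denotes convolution with $\phi$. Call a Gaussian $G$ *near* if $\bar G$ and $\bar G_0$ have overlap at least $\epsilon$. All members of $\mathcal G$ are near. Put $D=T-I/2$. By (G2), near Gaussians have $|\mu|,\|D\|_F\le M:=\alpha^{-C}$. Let $\delta=\alpha^{C_2}$, where the large constant $C_2$ is chosen last.

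**Step 1: a greedy sequence.** For $n=1,\dots,N$, let $\mathcal B_n$ consist of the following matrices of unit Frobenius norm:

- $vv^\top$, for $v$ in a fixed $1/4$-net of the unit sphere, of size at most $9^d$;
- the matrices $S_1,\dots,S_{n-1}$ chosen earlier;
- the normalized nonzero matrices $D$ of the near components of $Q_{G_0},\dots,Q_{G_{n-1}}$.

Choose, if possible, $G_n\in\mathcal G$ and a symmetric matrix $S_n$ with
$$\|S_n\|_F=1,\qquad\langle S_n,D(G_n)\rangle\ge\rho,\qquad|\langle S_n,B\rangle|\le\delta\ \text{ for all }B\in\mathcal B_n .$$
In particular $\|S_n\|\le2\delta$.

Suppose the choice fails at step $n$. Take any member, and let $R$ be the residual of its matrix $D$ after orthogonal projection onto the span of some elements of $\mathcal B_n$. If $\|R\|_F\ge\rho$, then $S=R/\|R\|_F$ has $\langle S,D\rangle\ge\rho$. So $|\langle S,B\rangle|>\delta$ for some $B\in\mathcal B_n$, and adding $B$ multiplies $\|R\|_F^2$ by at most $1-\delta^2$. This is the usual matching pursuit argument.

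It follows that $D$ is within $\rho$ of the span of $J\le\alpha^{-C}$ elements of $\mathcal B_n$. The matrices $D$ thus have a $2\rho$-net of size $(CM|\mathcal B_n|/\rho)^J$. By (G2), the members satisfy $|\mu|\le C$ and $cI\preceq\Sigma\preceq CI$. A $\rho$-net for the means and (G1) now give the conclusion.

It remains to show that the choice cannot succeed $N$ times. Suppose it does.

**Step 2: conditioning on a noisy copy.** Write $Q_{G_n}=\sum_jw_{nj}G_{nj}$, with $G_{n1}=G_n$. Put
$$h=\max_nQ_{G_n},\qquad \nu_{nj}(a)=w_{nj}\bar G_{nj}(a)/\bar h(a),$$
so that $\sum_j\nu_{nj}\le1$. Let $a$ have density $\bar G_0=N(0,2I)$.

Since $\bar h\ge W\bar G_0$, (9) gives $\mathbb E(1-\sum_j\nu_{nj})\le2\epsilon/W$. Also $\bar G_0\nu_{nj}\le\min(\bar G_0,\bar G_{nj})/W$, so a component that is not near has $\mathbb E\nu_{nj}\le\epsilon/W$. By Cauchy–Schwarz, $\mathbb E\nu_{n1}\ge W(\int\sqrt{\bar G_0\bar G_n})^2/\int\bar h$. Therefore
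$$\mathbb E\sum_{j\text{ near}}\nu_{nj}\ge1-C\epsilon/W,\qquad \mathbb E\nu_{n1}\ge W/8. \tag{10}$$

For fixed $a$, let $\Pr_{nj}$ be the law proportional to $G_{nj}(x)\phi(a-x)$, and put $Y_m=(S_ma)\cdot(x-a/2)$. By (G1), the $Y_m$ are jointly Gaussian under $\Pr_{nj}$. Their means are $a^\top S_mDa+a^\top S_m(I-T)\mu$, and their covariances are $a^\top S_mTS_{m'}a$.

For a near component, these polynomials in $a$ have standard deviations at most $C\delta M$. Their expectations are $2\langle S_m,D\rangle$ and $1\{m=m'\}+O(\delta M)$, respectively. Put $\kappa=C\delta M\log(N/\epsilon)$. By (G3) and a union bound, with probability at least $1-\epsilon$ the point $a$ is *good*, in the following sense. Under every near $\Pr_{nj}$:

- the covariance matrix of $(Y_m)$ is entrywise within $\kappa$ of the identity;
- $|\mathbb E_{nj}Y_m|\le\kappa$ for all $m>n$;
- $\mathbb E_{n1}Y_n\ge2\rho-\kappa$, if $j=1$ and $n\ge1$.

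Put $L=C(t+\log(1/\epsilon))$, and take $C_2$ so large that $\kappa\le c\epsilon\rho/L^2$.

**Step 3: disjoint events of excessive total mass.** Fix a good $a$. Define
$$E_n=\{|Y_n|>t,\ |Y_m|\le t\text{ for all }m>n\},\qquad E_0=\{|Y_m|\le t\text{ for all }m\}.$$
These events are disjoint. For independent standard normals their probabilities would be $\lambda_n=\pi(1-\pi)^{N-n}$ and $\lambda_0=(1-\pi)^N\le1/e$, which sum to one. We claim that every near component satisfies
$$\Pr\nolimits_{nj}(E_n)\ge(1-C\epsilon)\lambda_n\,g_{nj}, \tag{11}$$
where $g_{nj}=1+\rho^2t^2/8$ if $j=1$ and $n\ge1$, and $g_{nj}=1$ otherwise.

The probability $\Pr(|Z+b|>s)$ increases with $|b|$. For $s\ge2$ and $\rho\le1$,
$$\frac{\Pr(|Z+\rho|>s)}{\Pr(|Z|>s)}\ge e^{-\rho^2/2}\cosh(\rho s)\ge1+\rho^2s^2/6 .$$
Changing $t$ by $c\epsilon/t$ changes $\pi$ by a factor within $1\pm\epsilon$. Hence, for $n\ge1$,
$$\Pr\nolimits_{nj}\big(|Y_n|>t,\ |Y_n-\mathbb E_{nj}Y_n|\le L\big)\ge(1-2\epsilon)\pi g_{nj}.$$
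For $m>n$, let $Y_m^\perp$ be the centered residual of $Y_m$ after regression on $Y_n$. These residuals are jointly independent of $Y_n$ and have variances at most $1+\kappa$. On the event just displayed, $|Y_m-Y_m^\perp|\le3\kappa L$.

Šidák's inequality [17] states that a centered Gaussian vector lies in a symmetric box with probability at least the product of the marginal probabilities. Since $N\pi\le2$, it gives
$$\Pr\nolimits_{nj}\big(|Y_m^\perp|\le t-3\kappa L\text{ for all }m>n\big)\ge(1-(1+\epsilon)\pi)^{N-n}\ge(1-C\epsilon)(1-\pi)^{N-n}.$$
This proves (11) for $n\ge1$. For $n=0$, apply Šidák's inequality directly to the centered $Y_m$.

Because $h\ge Q_{G_n}$ and the events are disjoint, $\sum_{n,j}\nu_{nj}\Pr_{nj}(E_n)\le1$. Insert (11), integrate over good $a$, and use (10). We obtain
$$1\ge(1-C\epsilon)\big(1-C\epsilon/W+cW\rho^2t^2\big),$$
with constants independent of $C_1$. But $W\rho^2t^2=C_1\epsilon/W$, so this is false for large $C_1$. ∎

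### C.3 Proof of Theorem 2.6(a)

Apply Theorem 2.2 to half of the unlabeled examples. Except with probability $\alpha$, this yields a mixture $P$ with $\|P-q_X\|_1\le\eta_2:=C\epsilon$. Put $\eta_1=\eta_2$. For each $P'$ satisfying (1), form $Q(P')$ by deleting the components of weight below $2\eta_2$ and multiplying by $1-\epsilon$. Its mass is at least $1-\epsilon'$, where $\epsilon'=C\epsilon$. Note that $Q(q_X)\le p_X$.

Take $N$ from Proposition C.1 for $\epsilon'$ and $\alpha$, and put $\eta=\epsilon'/(3N+3)$. As in Section B.3, every retained component has overlap at least $\eta_2/k$ with a component of $P$. By (G1) and (G2), the functions $Q(P')$ have an $\eta$-net in $L^1$ of size $(d/\eta)^{Cd^2}$.

Each $(N+1)$-tuple of net elements partitions $\mathbb R^d$ according to which element is largest, with ties going to the first. Call the parts *test sets*. The logarithm of their number is at most $CNd^2\log(d/\eta)$. Let $\hat p$ be the empirical measure of the second half of the unlabeled examples. Accept $P'$ if
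$$Q(P')(A)\le\hat p(A)+\eta\quad\text{for every test set }A.$$
By Hoeffding's inequality and the assumption on $u$, the mixture $q_X$ is accepted except with probability $\alpha$.

Given $N+1$ accepted mixtures, pass to their net elements and sum the acceptance inequalities over the corresponding partition. This gives $\int\max_nQ(P'_n)\le1+3(N+1)\eta=1+\epsilon'$, which is (9).

Let $W\ge2\alpha$ be a multiple of $\alpha$. Since $\alpha\ge C\epsilon\log^2(e/\epsilon)$, Theorem 2.3(b) splits $\mathcal G_W$ into $\alpha^{-Cd}$ cells of diameter at most $1$. In each cell, apply Proposition C.1, with weight $W/2$, to the Gaussians having weight at least $W$ in an accepted mixture.

We obtain a list of size $\exp(d\alpha^{-C})$ that approximates the weighted components of $q$ within $C\alpha$. By (8), $d\alpha^{-C}$ labels give expected excess error $C\alpha$. Replacing $\alpha$ by $\alpha/C$ completes the proof. ∎

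## Appendix D: Lower Bounds

Write a joint density as $\phi(x)(f(x)+yg(x))/2$. Expectations and $L^p$ norms below are taken under $\phi$. A classifier $h$ has excess error $\frac12\mathbb E(|g|-hg)$. It suffices to prove each term of the lower bounds separately.

**The terms $l^{-1/2}$ and $\epsilon$.** For the first, compare the model distributions $f=1$, $g=\pm c/\sqrt l$, which $l$ examples cannot reliably distinguish.

For the second, divide $\mathbb R^d$ into $2l$ sets of equal probability. Take $f=1$ and $g=\pm\epsilon$, with an independent random sign on each set. This arises from the model distribution $f=1$, $g=0$ by adding outliers. With probability at least $1/2$, a test point falls in a set containing no labeled example. So the expected excess error is at least $\epsilon/4$.

For bounded $d$ the remaining terms are $O(l^{-1/2})$, so assume $d\ge C$.

**A Fano bound.** Consider $e^{cD}$ distributions, indexed by $\theta$, with
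$$\|f_\theta-1\|_2\le b\le Ca,\qquad\|g_\theta-a\psi_\theta\|_2\le Ca^2,\qquad\|\psi_\theta\|_2\le1.$$
Suppose that $\mathbb E(|\psi_\theta|+|\psi_{\theta'}|-|\psi_\theta+\psi_{\theta'}|)\ge c$ for $\theta\neq\theta'$. For $a\le c$, the excess errors of any classifier under two different indices sum to at least $ca$. Bounding Kullback–Leibler divergence by $\chi^2$, the divergence of the whole sample from the reference $f=1$, $g=0$ is at most $Cla^2+ub^2$. By Fano's inequality,
$$a\le c\ \text{ and }\ la^2+ub^2\le cD\quad\Longrightarrow\quad\text{the minimax excess error is at least }ca. \tag{12}$$
If $b=0$, this also holds for $u=\infty$.

**A hidden direction ($D=d$).** The marginals here are the quadrature mixtures of [21, 8, 4]. Let $x_j,w_j$ be the $k$-point Gauss–Hermite rule, which is symmetric and matches the standard normal moments through order $2k-1$. For a unit vector $v$, use the components $N(ax_jv,\,I-a^2vv^\top)$, with weights $w_j$ and mean labels $\mathrm{sign}(x_j)$.

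By Mehler's formula, their likelihood ratios are $\sum_na^nh_n(x_j)h_n(v\cdot x)$. Here the $h_n$ are the orthonormal Hermite polynomials, and $\sup_n|h_n(x_j)|<\infty$. So
$$\|f-1\|_2\le Ca^{2k},\qquad\|g-a\psi_v\|_2\le Ca^2,\qquad\psi_v=\Big(\sum_jw_j|x_j|\Big)\,v\cdot x.$$
Take $e^{cd}$ unit vectors with pairwise inner products at most $1/2$. The separation condition holds because $|v+v'|\le\sqrt3$.

**A hidden matrix ($D=d^2$).** Let $x',x''$ be disjoint blocks of $m=\lfloor d/2\rfloor$ coordinates. Use two equiprobable Gaussian classes, in which $x'$ is standard normal and $x''$ given $x'$ is $N(yaBx',I)$. Any remaining coordinate is independent and standard normal. With $s=|Bx'|$ and $\psi_B=x''\cdot Bx'$,
$$f=e^{-a^2s^2/2}\cosh(a\psi_B),\qquad g=e^{-a^2s^2/2}\sinh(a\psi_B).$$
Random matrices with entries $\pm1/m$ provide $e^{cd^2}$ choices of $B$ with $\|B\|_F=1$, $\|B\|\le C/\sqrt d$ and pairwise inner products at most $1/2$.

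Both $|f-1|$ and $|g-a\psi_B|$ are at most $a^2(s^2+\psi_B^2)e^{a|\psi_B|}$. By (G3), their $L^4$ norms are at most $Ca^2$ for $a\le c$. We have $\mathbb E|\psi_B|=\sqrt{2/\pi}\,\mathbb E|Bx'|$, and the Gaussian Poincaré inequality gives $\mathbb E|Bx'|\ge\sqrt{1-\|B\|^2}$. Since $\mathbb E|(B+B')x'|\le\sqrt3$, the separation condition holds.

**The lower bound in Theorem 2.4.** Put $\ell=2k$ for the first family and $\ell=2$ for the second. The families themselves satisfy (12) with $b=Ca^\ell$ and
$$a=c\min\{1,\sqrt{D/l},(D/u)^{1/(2\ell)}\}.$$
Alternatively, replace $(f,g)$ by $(1,g/f)$. This moves the distribution by at most $Ca^\ell$ in total variation, and $|g/f-g|\le|f-1|$. So (12) applies with $b=0$ and $a=c\min\{\sqrt{D/l},\epsilon^{1/\ell}\}$. The larger of the two values of $a$ gives the required term. ∎

**Proof of (3).** We show that the first family has $f\le1+Ca^{2k}$ everywhere, for $a\le1/2$. Fix $z=v\cdot x$ and put
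$$K(y)=(1-a^2)^{-1/2}\exp\Big(\frac{z^2}2-\frac{(ay-z)^2}{2(1-a^2)}\Big).$$
Then $f=\sum_jw_jK(x_j)$ and $\int K\phi=1$. Let $He_n$ be the monic Hermite polynomials. Hermite interpolation at the nodes gives
$$1-f=\frac1{(2k)!}\int K^{(2k)}(\xi_y)\,He_k(y)^2\phi(y)\,dy,\qquad|\xi_y|\le\max(|y|,C).$$
Now $K^{(2k)}(\xi)=(a^2/(1-a^2))^kHe_{2k}(\zeta)K(\xi)$, where $\zeta=(a\xi-z)/\sqrt{1-a^2}$. This is negative only if $|\zeta|\le C$. In that case $|z|\le C+a|\xi|$, so $K(\xi_y)\le Ce^{y^2/4}$. Hence $1-f\ge-Ca^{2k}$.

For $a\le c\epsilon^{1/(2k)}$ we may therefore add outliers with density $\phi\,(1-(1-\epsilon)f)/\epsilon$ and uniformly random labels. The resulting pair is $(1,(1-\epsilon)g)$, and (12) with $b=0$ gives the last term of (3). ∎

**Proof of Theorem 2.6(b).** Use the second family with $a=C\alpha$, so that $a^2\le\epsilon$. Let $e_+$ and $e_-$ be the positive and negative parts of $(1-\epsilon)f-1$, and put $\zeta=\mathbb Ee_+$. Add outliers with density $\phi\,e_-/(\epsilon+\zeta)$ and uniformly random labels. The resulting pair is $(\tilde f,(1-\epsilon)g)$, where
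$$\tilde f-1=e_+-\frac{\zeta}{\epsilon+\zeta}\,e_- .$$
Since $\|e_-\|_2\le C\epsilon$ and $e_+\le|f-1|\,1\{f>1+\epsilon\}$,
$$\|\tilde f-1\|_2\le C\|e_+\|_2\le Ca^2\Pr(f>1+\epsilon)^{1/4}.$$
Now $f\le\exp(a^2s^2Z^2/2)$, where $Z=\psi_B/s$ is standard normal. Gaussian concentration gives $\Pr(s>2)\le e^{-cd}$. Since $d\ge\epsilon/\alpha^2$, we obtain $b^2\le C\alpha^4e^{-c'\epsilon/\alpha^2}$ for a constant $c'>0$.

If the constant $c$ in the theorem is small enough, its hypotheses make $la^2+ub^2$ a small multiple of $d^2$. Then (12) gives excess error greater than $\alpha$. ∎
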